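\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[nameinlink,capitalise]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\QP}{\mathsf{QP}}
\newcommand{\bits}{\{0,1\}}

\title{Auditing the Sub-core in Approval Elections:\\
The Ratio $\ln k/\ln\ln k$ Is Optimal unless $\NP\subseteq\QP$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider approval elections with $n$ voters, $m$ candidates and $k$ seats. A committee is in the \emph{sub-core} if no group of voters can use its share of the seats to keep all the winners it approves and give each of its members one more approved candidate. Munagala, Shen and Wang introduced this weakening of the core. They showed that the distance of a given committee from the sub-core is NP-hard to compute, and that it can be approximated within a factor of $O(\log\min(m,n))$.

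We determine how far their ratio can be improved. Let $N=\min(k,m,n)$. We give a polynomial time approximation with ratio $(1+o(1))\ln N/\ln\ln N$. Our main result is that no polynomial time algorithm achieves $(1-\eps)\ln N/\ln\ln N$ for any constant $\eps>0$, unless NP has quasi-polynomial time algorithms. The same lower bound holds for every fairness measure between the sub-core and the core. Its proof uses a projection game built from Merkle trees and lossless expanders, and produces elections in which $m$ is quasi-polynomial in $n$. We also show unconditionally that $(1+o(1))\ln N/\ln\ln N$ is the worst factor by which a committee in the core can fail to be \emph{weakly priceable}.
\end{abstract}

\section{Introduction}
In an approval election, there are $n$ voters and a set $C$ of $m$ candidates. Voter $i$ approves a set $A_i\subseteq C$, and the outcome is a committee $W\subseteq C$ of size at most $k$. Proportional representation asks that any $R=n/k$ voters control one seat. An \emph{audit} takes a committee that has already been chosen and measures how badly it violates this principle.

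\paragraph{Core and Sub-core.} Suppose some voters propose a set $T\subseteq C$ in place of $W$. There are two ways to count its supporters:
\[
S_c(T)=\{i: |A_i\cap T|>|A_i\cap W|\},\qquad
S_{sc}(T)=\{i: A_i\cap T\supsetneq A_i\cap W\}.
\]
The first set contains everyone whose utility goes up, and leads to the core~\cite{JR}. The second contains only those who gain a candidate and lose none, and leads to the sub-core of Munagala, Shen and Wang~\cite{MSW}.

\begin{definition}[\cite{MSW}]
The \emph{core ratio} and the \emph{sub-core ratio} of $W$ are
\[
\theta_c=R\cdot\min_{T\ne\varnothing}\frac{|T|}{|S_c(T)|},\qquad
\theta_{sc}=R\cdot\min_{T\ne\varnothing}\frac{|T|}{|S_{sc}(T)|}.
\]
The committee is in the \emph{core} if $\theta_c>1$, and in the \emph{sub-core} if $\theta_{sc}>1$.
\end{definition}

Each ratio is the least fraction of its fair share of seats that some group needs in order to deviate. Clearly $\theta_c\le\theta_{sc}$.

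\paragraph{Auditing the Sub-core.} Both ratios can be approximated within $O(\log\min(m,n))$ by rounding linear programs~\cite{MSW}. For the core, that paper also gives a logarithmic integrality gap and hardness of approximation below $1+1/e$. For the sub-core, it shows only that exact auditing is NP-hard, and we know of no later improvement in either direction. This leaves room for anything from an approximation scheme to a logarithmic lower bound.

\begin{quote}
How accurately can an efficient auditor estimate $\theta_{sc}$? Can some other measure between $\theta_c$ and $\theta_{sc}$ be estimated more accurately?
\end{quote}

The second question is a concrete case of the problem, raised in~\cite{MSW}, of understanding which weakenings of the core can be audited.

\subsection{Our Results}
Let $N=\min(k,m,n)$, and let $\QP$ denote deterministic quasi-polynomial time. All our results concern approval elections with unit-size candidates.

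\paragraph{Hardness.} In \cref{sec:hard}, we show that unless $\NP\subseteq\QP$, no polynomial time algorithm can distinguish committees that lie in the core from committees with $\theta_{sc}\le(1+\eps)\ln\ln k/\ln k$. Under this assumption, no measure between $\theta_c$ and $\theta_{sc}$ can be approximated within $(1-\eps)\ln N/\ln\ln N$. The hard elections have $n\le k^{1+\eps}$ and $m\le 2^{(\log k)^{1+\eps}}$. In terms of the size of the whole input, the lower bound is $(\log(m+n))^{1-\eps}$.

The reduction tests a labeling of a projection game at about $\log k$ scales. To obtain the right leading constant, the game can have only $k^{o(1)}$ vertices, yet it must withstand deviations that select about $k$ labels. Ordinary soundness is too weak for this, since it cannot be smaller than the inverse of the number of edges. We use an entropic notion of soundness instead. We achieve it by committing to an assignment with a Merkle tree whose hash functions come from a lossless expander. No cryptographic assumption is involved.

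\paragraph{Approximation Algorithm.} In \cref{sec:approx}, we approximate $\theta_{sc}$ within $(1+o(1))\ln N/\ln\ln N$, which matches the lower bound. We use the linear program of~\cite{MSW}, but sample the unelected candidates at a rate about $\ln N$ times lower. This removes the logarithmic overhead in the size of the deviation, while a $\ln\ln N/\ln N$ fraction of the support survives. An explicit instance shows that the analysis is tight even when $m,n\le k^{1+o(1)}$.

\paragraph{Weak Priceability.} The dual of this linear program measures weak priceability. In \cref{sec:price}, we deduce that every committee in the sub-core is weakly priceable once the budgets are scaled by $(1-o(1))\ln\ln N/\ln N$. This factor is the best possible even for committees in the core. Neither statement needs a complexity assumption.

\subsection{Related Work}
\paragraph{Auditing and Prices.} Core membership is coNP-complete~\cite{Brill}. The density problem behind $\theta_c$ also appears in work on partial set multi-cover~\cite{Shi}. Weak priceability~\cite{MSW} relaxes the priceability of Peters and Skowron~\cite{PS}. Berker et al.~\cite{Berker} found small elections in which core stability does not imply such priceability axioms, and \cref{sec:price} gives the asymptotic size of this failure for weak priceability. Becker, Greger and Peters~\cite{BGP} recently proved that the core is always non-empty, through a stronger property that has price certificates (see also~\cite{GY}). Their algorithm constructs a stable committee, whereas an auditor must evaluate a committee chosen by someone else.

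\paragraph{Techniques.} Reductions from projection games to covering problems go back to~\cite{LY,Feige}, and the use of logarithmically many scales is familiar from unique coverage~\cite{DFHS,GL}. Soundness against lists of labels is studied in other forms in~\cite{BK,GRS}. Our game follows Kilian's protocol~\cite{Kilian}, which opens a few positions of a PCP committed in a Merkle tree~\cite{Merkle}. Our soundness measure resembles internal information cost~\cite{BBCR}, and it also adds up under repetition. We use the expanders of~\cite{GUV} and the extractors of~\cite{RRV} as black boxes. Our rounding and our gap instance modify those of~\cite{MSW}, whose threshold step comes from densest subgraph~\cite{Charikar}.

\section{Mathematical Program for $\theta_{sc}$}
\label{sec:program}
We call the members of $W$ \emph{winners} and the other candidates \emph{losers}. We assume that some voter approves a loser, since both ratios are infinite otherwise. An algorithm approximates $\theta$ within a factor $F$ if it outputs a number in $[\theta/F,\theta]$.

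Let $\rho=\max_{T\neq\varnothing}|S_{sc}(T)|/|T|$, so that $\theta_{sc}=R/\rho$. Up to normalization, the relaxation in~\cite{MSW} is the following:
\begin{gather*}
\text{Maximize }\sum_i z_i,\ \text{s.t.}\\
\forall i\in[n],\ \forall j\in A_i\cap W,\quad z_i\le x_j;\\
\forall i\in[n],\quad z_i\le\sum_{j\in A_i\setminus W}x_j;\\
\sum_{j\in C}x_j=1;\qquad x,z\ge0.
\end{gather*}
Denote its value by $\nu$, and let $\theta_w=R/\nu$. For any $T\ne\varnothing$, we get a feasible solution by giving the value $1/|T|$ to the variables of $T$ and $S_{sc}(T)$, and zero to the rest. Hence $\nu\ge\rho$ and $\theta_w\le\theta_{sc}$.

We write $\log$ for the binary logarithm, $H$ for entropy in bits, and $x^+$ for $\max(x,0)$. We will twice use the following bound on a sum over integers $\ell$. For $s>0$ and $F\ge1$,
\begin{equation}
\label{eq:scales}
\sum_{\ell\ge1:\ 2^\ell\le Fs}\min(2^\ell,s)\le s\,(\log F+3).
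\end{equation}
Indeed, the terms with $2^\ell\le s$ add up to at most $2s$, and there are at most $\log F+1$ others.

\section{Hardness of Auditing the Sub-core}
\label{sec:hard}

\begin{theorem}
\label{thm:hard}
For every constant $\eps>0$, there is a deterministic quasi-polynomial time reduction that maps a Boolean formula to an approval election and a committee $W$, with $|W|=k\le n\le k^{1+\eps}$ and $m\le2^{(\log k)^{1+\eps}}$, such that:
\begin{enumerate}
\item ``YES'' instances: If the formula is satisfiable, then $\theta_{sc}\le(1+\eps)\ln\ln k/\ln k$.
\item ``NO'' instances: If the formula is unsatisfiable, then $W$ is in the core.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:hard}
Assume $\NP\not\subseteq\QP$, and fix $\eps\in(0,1)$. Let $\theta$ be any function of the election and the committee with $\theta_c\le\theta\le\theta_{sc}$. No polynomial time algorithm approximates $\theta$ within $(1-\eps)\ln N/\ln\ln N$ for all large $N$. This remains true if $N$ is replaced by $k$, $n$ or $\min(m,n)$, or if the factor is replaced by $(\log(m+n))^{1-\eps}$.
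\end{corollary}
\begin{proof}
Apply \cref{thm:hard} with a constant $\eps'$ much smaller than $\eps$. The values of $\theta$ in the two cases differ by a factor of more than $\ln k/((1+\eps')\ln\ln k)$. We have $N=k\le\min(m,n)\le n\le k^{1+\eps'}$ and $\log(m+n)=O((\log k)^{1+\eps'})$, so this gap exceeds each of the stated factors. An approximation algorithm would therefore decide satisfiability in quasi-polynomial time.
\end{proof}

We reduce from the gap version of 3-SAT.

\begin{lemma}[PCP Theorem~\cite{AS,ALMSS}]
\label{lem:pcp}
For some constant $\eta>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas (``YES'') from those in which every assignment violates at least an $\eta$ fraction of the clauses (``NO'').
\end{lemma}

Fix such a formula $\varphi$. Choose $h=\Theta(\log|\varphi|)$ so that it has at most $2^h$ variables and $q\le2^h$ clauses. Fix an integer $\kappa\ge6$ with $\kappa>4/\eps$, and set
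\[
L=h^\kappa,\qquad K=4^L,\qquad \omega=\lceil\log L\rceil,\qquad \tau=\frac1{\omega L},\qquad\delta=2^{-4h}.
\]
Here $L$ will be the number of scales, and $K$ will bound the size of a deviation. In this section and in \cref{app:hash}, asymptotic notation refers to $h\to\infty$ with $\kappa$ and $\eta$ fixed, and we assume that $h$ is large enough.

\subsection{Projection Games with Large Leakage}
A \emph{projection game} consists of a biregular bipartite graph with sides $U,V$ and degrees $d_U,d_V$, a label set $\Sigma_u$ for each $u\in U$, and a map $\pi_{uv}:\Sigma_u\to\bits^\lambda$ for each edge $uv$. It is \emph{satisfiable} if there are labels $\sigma_u\in\Sigma_u$ and strings $a_v$ with $\pi_{uv}(\sigma_u)=a_v$ on every edge.

\begin{definition}[Leakage]
A \emph{$K$-strategy} is a random triple $(u,v,\sigma)$, where $uv$ is an edge and $\sigma\in\Sigma_u$, such that the pair $(u,\sigma)$ takes at most $K$ values. With $a=\pi_{uv}(\sigma)$, its \emph{leakage} is
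\[
\big[\log d_U-H(v\mid u,\sigma)\big]+\big[\log d_V-H(u\mid v,a)\big].
\]
\end{definition}

Both brackets are non-negative. Each measures how much one labeled endpoint reveals about the other endpoint. A satisfying labeling, read on a uniformly random edge, has leakage zero. Note that $K$ is far larger than the number of vertices in the next lemma.

\begin{lemma}
\label{lem:game}
In time $2^{h^{O(1)}}$, we can construct a projection game with $|U|,|V|\le2^{O(h^5)}$, $|\Sigma_u|\le2^{O(h^4L)}$ and $L\le\lambda\le h^{O(1)}$, such that the following holds. If $\varphi$ is a ``YES'' instance, the game is satisfiable. If $\varphi$ is a ``NO'' instance, every $K$-strategy has leakage at least $9h$.
\end{lemma}

The proof uses a small family of hash functions that can be inverted on any distribution of small support.

\begin{lemma}[Proved in \cref{app:decode}]
\label{lem:decode}
Let $b=6L$. There are $D=h^{O(1)}$ functions $f_r:\bits^{2b}\to\bits^b$, $r\in[D]$, computable in time $h^{O(1)}$, with the following property. For every random string $x\in\bits^{2b}$ that takes at most $3K$ values, there are maps $\Dec_r:\bits^b\to\bits^{2b}$ such that
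\[
\Pr\big[\Dec_r(f_r(x))\ne x\big]\le\frac{\eta}{6h}
\]
when the seed $r$ is uniform and independent of $x$.
\end{lemma}

\begin{proof}[Proof of \cref{lem:game}]
We construct a base game with leakage $\Omega(1/h^2)$ and then repeat it.

\paragraph{Base Game.} Place the variables of $\varphi$ at distinct leaves of a complete binary tree of height $h$. Let $Q=qD$. A left vertex is a tuple $u=(u_0,\dots,u_h)\in[Q]^{h+1}$. We read $u_0$ modulo $q$ as a clause. For $j\ge1$, we read $u_j$ modulo $D$ as the seed used at height $j$.

The variables of clause $u_0$ determine three root-to-leaf paths. A label $\sigma\in\Sigma_u$ assigns a $b$-bit string to each node on these paths and to each child of such a node, subject to two conditions:
\begin{itemize}
\item If a path node has height $j\ge1$, and $x$ is the concatenation of the strings of its two children, then its own string is $f_{u_j}(x)$.
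\item The first bits of the strings at the ends of the three paths satisfy clause $u_0$.
\end{itemize}
Given $(u,\sigma)$, let $a_0$ be the string at the root. For $j\ge1$, let $a_j$ be the triple of concatenations $x$ that are hashed at height $j$ on the three paths. Pad $a_0$ so that all of $a_0,\dots,a_h$ have $6b$ bits.

The neighbors of $u$ are the right vertices $(j,u_{-j})$ for $0\le j\le h$, where $u_{-j}$ is $u$ with coordinate $j$ erased. The projection to $(j,u_{-j})$ is $a_j$. The left degree is $h+1$, the right degree is $Q$, and labels have $O(hL)$ bits.

\paragraph{``YES'' Instances.} Write a satisfying assignment at the leaves, padded with zeros. For each $u$, hash upward with the seeds $u_1,\dots,u_h$, and restrict the result to obtain $\sigma_u$. Then $a_0$ does not depend on $u_0$. For $j\ge1$, the triple $a_j$ depends only on $u_0,\dots,u_{j-1}$. So all neighbors of a right vertex project to the same string, and the game is satisfiable.

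\paragraph{``NO'' Instances.} Fix a $K$-strategy with leakage $\xi$, and write $v=(i,u_{-i})$. Let $i^*\in\{0,\dots,h\}$ and $u^*\in[Q]$ be uniform, and independent of each other and of the strategy. For each fixed $j$, let $\Delta_j$ be the total variation distance between $(u_{-j},a_j,u_j)$ and $(u_{-j},a_j,u^*)$. We first show that
\begin{equation}
\label{eq:tv}
\sum_{j=0}^h\Delta_j\le3(h+1)\sqrt\xi.
\end{equation}
The first bracket of the leakage is the Kullback--Leibler divergence of $(u,\sigma,i)$ from $(u,\sigma,i^*)$. The second is the divergence of $(i,u_{-i},a_i,u_i)$ from $(i,u_{-i},a_i,u^*)$. By Pinsker's inequality, each of these two pairs is within distance $\sqrt\xi$. The bound for the first pair shows that replacing $i$ by $i^*$ moves each tuple of the second pair by at most $\sqrt\xi$. After this replacement, the two tuples are therefore within distance $3\sqrt\xi$. Their distance is also exactly $\sum_j\Delta_j/(h+1)$, which proves \cref{eq:tv}.

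For $j\ge1$, a uniformly chosen entry of the triple $a_j$ takes at most $3K$ values. Let $\Dec_{j,r}$ be the maps that \cref{lem:decode} provides for this random string. Say that \emph{height $j$ fails} if $\Dec_{j,u_j}(f_{u_j}(x))\ne x$ for some entry $x$ of $a_j$. With $u^*$ in place of $u_j$, this event has probability at most $3\cdot\eta/(6h)$. Hence height $j$ fails with probability at most $\eta/(2h)+\Delta_j$.

We now define an assignment $\psi$ as a function of $(u_{-0},a_0)$ alone. Start with the string at the root. Going down the whole tree, apply $\Dec_{j,u_j}$ to the string of each node at height $j$ to obtain strings for its two children. Let $\psi$ consist of the first bits at the leaves.

If no height fails, then by induction from the root, these strings agree with $\sigma$ on the three paths. In that case $\psi$ satisfies clause $u_0$. On the other hand, $\psi$ violates the independent uniform clause $u^*$ with probability at least $\eta$. Therefore,
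\[
\eta-\Delta_0\le\Pr[\psi\text{ violates clause }u_0]\le\frac\eta2+\sum_{j=1}^h\Delta_j.
\]
Together with \cref{eq:tv}, this gives $\xi\ge\xi_0:=\eta^2/(36(h+1)^2)$.

\paragraph{Repetition.} Let $t=\lceil9h/\xi_0\rceil=O(h^3)$. The final game is the $t$-fold product of the base game: vertices and labels are $t$-tuples, and adjacency and projections are coordinatewise. The product has the stated size, and it is satisfiable if the base game is.

Each coordinate $(u^s,v^s,\sigma^s)$ of a $K$-strategy for the product is a $K$-strategy for the base game. Since entropy is subadditive and conditioning does not increase it,
\[
H(v\mid u,\sigma)\le\sum_{s=1}^tH(v^s\mid u^s,\sigma^s),\qquad
H(u\mid v,a)\le\sum_{s=1}^tH(u^s\mid v^s,a^s).
\]
The logarithms of the degrees are multiplied by $t$. So the leakage is at least the sum of the leakages of the coordinates, which is at least $t\xi_0\ge9h$ for a ``NO'' instance.
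\end{proof}

\subsection{Proof of \cref{thm:hard}}
Take the game from \cref{lem:game}. We hash its projected labels at $L$ scales, using maps $g_y:\bits^\lambda\to\bits^L$ indexed by $y\in Y$. For a binary string $\beta$ of length between $1$ and $L$, the \emph{bucket} $(y,\beta)$ is the set of $a$ such that $g_y(a)$ begins with $\beta$. For a weight function $w$ on $\bits^\lambda$, let $w(y,\beta)$ be the total weight of this bucket. The next lemma says that if all weights are small, then only about $\log(1/\tau)$ of the $L$ scales contribute to the load above $\tau$.

\begin{lemma}[Proved in \cref{app:bucket}]
\label{lem:bucket}
There are maps $g_y$, computable in time $h^{O(1)}$ and with $|Y|=2^{o(L)}$, such that every $w:\bits^\lambda\to[0,\delta]$ satisfies
\[
\frac1{|Y|}\sum_{y,\beta}\big(\min\{1,w(y,\beta)\}-\tau\big)^+\le\big(\log(1/\tau)+4\big)\sum_aw(a).
\]
\end{lemma}

\paragraph{The Election.} Set
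\[
Z=d_U|Y|,\qquad p=2Ld_V,\qquad c=2\omega L^2Z,\qquad G=c\,d_V,\qquad B=\lceil\log(\omega L)\rceil+7.
\]
Note that $\tau G=pZ$. We construct the following instance:
\begin{itemize}
\item There is a loser $(\gamma,u,\sigma)$ for each $\gamma\in[c]$, $u\in U$ and $\sigma\in\Sigma_u$.
\item There is a \emph{group} $(v,y,\beta)$ for each $v\in V$ and each bucket $(y,\beta)$. Every group has $p$ winners of its own.
\item Group $(v,y,\beta)$ has $G$ voters, one for each pair $(\gamma,u)$ where $\gamma\in[c]$ and $u$ is adjacent to $v$. This voter approves the $p$ winners of her group, and all losers $(\gamma,u,\sigma)$ for which $\pi_{uv}(\sigma)$ lies in the bucket $(y,\beta)$.
\item The committee size is $k=\lfloor n/(ZB)\rfloor$. The groups have $np/G=n/(Z\omega L)\le k$ winners in total. We add winners that nobody approves until $|W|=k$.
\end{itemize}
Each loser is approved by exactly $ZL$ voters, one for each choice of a neighbor $v$, an index $y$, and a length of $\beta$.

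Since $h^5=o(L)$, the numbers $|U|,|V|,Z,c,G$ are all $2^{o(L)}$. Thus $n=G|V||Y|(2^{L+1}-2)$ and $k$ are both $2^{L+o(L)}$, while $\log m=O(h^4L)=O(L^{1+4/\kappa})$. This gives the size bounds in the theorem, and the construction takes time $2^{h^{O(1)}}$. We also have $n\le K$, $R\ge ZB$ and $R=(1+o(1))Z\log L$.

\paragraph{``YES'' Instances.} Let $(\sigma_u),(a_v)$ satisfy the game. Let $T$ contain the $c|U|$ losers $(\gamma,u,\sigma_u)$, and the winners of every group $(v,y,\beta)$ whose bucket contains $a_v$. There are $|V||Y|L=|U|ZL/d_V$ such groups. Together they have $c|U|/\omega$ winners and $c|U|ZL$ voters.

Each of these voters keeps all her winners. She also gains a loser, because $\pi_{uv}(\sigma_u)=a_v$. Hence $\rho\ge ZL/(1+1/\omega)$, and
\[
\theta_{sc}=\frac R\rho\le(1+o(1))\frac{\log L}{L}=(1+o(1))\frac{\ln\ln k}{\ln k}.
\]

\paragraph{``NO'' Instances.} We show that every non-empty $T$ satisfies
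\begin{equation}
\label{eq:goal}
|S_c(T)|\le Z\,\big(\log(\omega L)+6\big)\,|T|.
\end{equation}
The right side is less than $R|T|$, so this puts $W$ in the core. Since $n\le K$, we may assume $|T|\le K$.

Let $X=T\setminus W$. For $v\in V$ and $a\in\bits^\lambda$, consider the $G$ pairs $(\gamma,u)$ with $u$ adjacent to $v$. Let $w_v(a)$ be the fraction of them for which $X$ contains some $(\gamma,u,\sigma)$ with $\pi_{uv}(\sigma)=a$. A member of $X$ is counted at most once for each neighbor $v$, so
\begin{equation}
\label{eq:mass}
G\sum_{v,a}w_v(a)\le d_U|X|.
\end{equation}
Call $(v,a)$ \emph{heavy} if $w_v(a)>\delta$, and \emph{light} otherwise. We claim that
\begin{equation}
\label{eq:heavy}
G\sum_{(v,a)\text{ heavy}}w_v(a)\le\delta\,d_U|X|.
\end{equation}
Suppose not. For each heavy $(v,a)$ and each pair $(\gamma,u)$ counted by $w_v(a)$, choose one witnessing label $\sigma$. This gives a set $\Omega$ of more than $\delta d_U|X|$ distinct tuples $(\gamma,u,\sigma,v)$. Draw one of them uniformly. Then $(u,v,\sigma)$ is a $K$-strategy, and
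\[
H(v\mid u,\sigma)\ge H(v\mid\gamma,u,\sigma)\ge\log|\Omega|-\log|X|\ge\log(\delta d_U).
\]
Given $(v,a)$, the pair $(\gamma,u)$ is uniform over at least $\delta G$ values, so
\[
H(u\mid v,a)\ge\log(\delta G)-\log c=\log(\delta d_V).
\]
The leakage is thus at most $2\log(1/\delta)=8h$. This contradicts \cref{lem:game} and proves \cref{eq:heavy}.

For a group $e=(v,y,\beta)$, let $\mu_e$ be the fraction of its voters who approve a member of $X$. Split $w_v$ into its heavy part $w'_v$ and its light part $w''_v$. By a union bound, $\mu_e\le\min\{1,w_v(y,\beta)\}$, and so
\[
(\mu_e-\tau)^+\le w'_v(y,\beta)+\big(\min\{1,w''_v(y,\beta)\}-\tau\big)^+.
\]
We sum this over all groups. For the first term, we use \cref{eq:heavy} and the fact that each string lies in $|Y|L$ buckets. For the second, we use \cref{lem:bucket} and \cref{eq:mass}. Since $L\delta\le1$, we get
\begin{equation}
\label{eq:excess}
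G\sum_e(\mu_e-\tau)^+\le Z|X|\big(L\delta+\log(1/\tau)+4\big)\le Z|X|\big(\log(\omega L)+5\big).
\end{equation}

Call a group \emph{open} if $T$ contains at least half of its winners. There are at most $2|T\cap W|/p$ open groups. Every voter in $S_c(T)$ approves a member of $X$, so the number of such voters in open groups is at most
\[
G\sum_{e\text{ open}}\mu_e\le\tau G\cdot\frac{2|T\cap W|}{p}+G\sum_e(\mu_e-\tau)^+
\le2Z|T\cap W|+Z|X|\big(\log(\omega L)+5\big),
\]
by \cref{eq:excess}. A voter of $S_c(T)$ in any other group must approve more than $p/2\ge L$ members of $X$. Since each loser has $ZL$ supporters, there are at most $Z|X|$ of these voters. Adding the two counts gives \cref{eq:goal}, and completes the proof of \cref{thm:hard}. \qed

\section{A Sub-logarithmic Approximation for Auditing the Sub-core}
\label{sec:approx}
We now show that the value $\theta_w$ from \cref{sec:program}, which is computable in polynomial time, achieves the ratio in our lower bound. If $N<8$, we replace $N$ by $8$.

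\begin{theorem}
\label{thm:approx}
Let $M=\ln N+2\ln\ln N$. For every approval election and every committee $W$ of size at most $k$,
\[
1\le\frac{\theta_{sc}}{\theta_w}\le\frac{M}{\ln M-1/2}+4=(1+o(1))\frac{\ln N}{\ln\ln N}.
\]
\end{theorem}

\subsection{Proof of \cref{thm:approx}}
We need an upper bound on $\theta_{sc}/\theta_w=\nu/\rho$. Let $(x,z)$ be an optimal solution, and let $\zeta=\max_iz_i\in(0,1]$. Call voter $i$ \emph{small} if $z_i<\zeta/N$, and \emph{large} otherwise. By the definition of $\rho$, every random set $T$ satisfies
\begin{equation}
\label{eq:rho}
\E|S_{sc}(T)|\le\rho\cdot\E|T|.
\end{equation}
Suppose we select each loser $j$ independently with probability $\min(1,sx_j)$, for some $s>0$. Since $\sum_{j\in A_i\setminus W}x_j\ge z_i$, voter $i$ then approves a selected loser with probability at least $1-e^{-sz_i}$.

\paragraph{Small Voters.} We claim that $\sum_{i\text{ small}}z_i\le4\rho$. We have either $N\ge n$ or $N\ge|W|$.

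If $N\ge n$, the sum is at most $\zeta$. Take a voter $i$ with $z_i=\zeta$. Her constraints give $(|A_i\cap W|+1)\zeta\le1$. She supports the set consisting of $A_i\cap W$ and one loser she approves, so $\rho\ge\zeta$.

If $N\ge|W|$, let $T$ contain all of $W$, and select losers with $s=N$. Then $\E|T|\le2N$. A small voter has $Nz_i\le1$, so she is in $S_{sc}(T)$ with probability at least $1-e^{-Nz_i}\ge Nz_i/2$. The claim follows from \cref{eq:rho}.

\paragraph{Large Voters.} For each $\alpha$ in the interval $I=[\zeta/(NM),\zeta]$, construct a set $T_\alpha$ as follows:
\begin{enumerate}
\item Include each winner $j$ with $x_j\ge\alpha$.
\item Include each loser $j$ independently with probability $\min\{1,x_j/(M\alpha)\}$.
\end{enumerate}
For $N\ge8$ we have $M\le\ln^2N$, and hence $\ln(NM)\le M$. Therefore,
\[
\int_I\E|T_\alpha|\,\mathrm d\alpha\le\sum_{j\in W}x_j+\frac{\ln(NM)}M\sum_{j\notin W}x_j\le1.
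\]
Let $i$ be a large voter, so that $[z_i/M,z_i]\subseteq I$. For $\alpha$ in this range, $T_\alpha$ contains $A_i\cap W$. Using $1-e^{-y}\ge y-y^2/2$, we obtain
\[
\int_I\Pr[i\in S_{sc}(T_\alpha)]\,\mathrm d\alpha
\ge\int_{z_i/M}^{z_i}\left(\frac{z_i}{M\alpha}-\frac{z_i^2}{2M^2\alpha^2}\right)\mathrm d\alpha
\ge z_i\cdot\frac{\ln M-1/2}{M}.
\]
Integrating \cref{eq:rho} over $I$ now gives $\sum_{i\text{ large}}z_i\le\rho M/(\ln M-1/2)$. Adding the small voters completes the proof. \qed

\subsection{Integrality Gap Instance}
The following instance shows, without any complexity assumption, that \cref{thm:approx} is tight in all three parameters at once.

\begin{theorem}
\label{thm:gap}
For infinitely many $k$, there is an approval election with $k\le m,n\le k^{1+o(1)}$, and a committee in its core, such that $\theta_w\le(1+o(1))\ln\ln k/\ln k$.
\end{theorem}
\begin{proof}
Let $L$ be a large integer, and let $c=L\lceil\log L\rceil$. For each level $\ell\in[L]$, create a set $W_\ell$ of $2^\ell$ winners. The losers are the pairs $(\gamma,\sigma)\in[c]\times\bits^L$. Level $\ell$ has a voter $(\gamma,\beta)$ for each $\gamma\in[c]$ and $\beta\in\bits^\ell$. She approves $W_\ell$ and all losers $(\gamma,\sigma)$ such that $\sigma$ begins with $\beta$. Thus $n=c(2^{L+1}-2)$.

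Set $k=\lfloor n/(\log c+4)\rfloor\ge n/c$, and add winners that nobody approves until $|W|=k$. Then $k,m,n$ are all $2^{L+o(L)}$, and $\log c+4\le R=(1+o(1))\log L$.

We first check that $W$ is in the core. Let $|T|=t\ge1$. A voter at level $\ell$ can be in $S_c(T)$ only if $2^\ell<t$ and she approves a loser in $T$. Each loser has one supporter per level, so \cref{eq:scales} with $s=t/c$ and $F=c$ gives
\[
|S_c(T)|\le\sum_{\ell\ge1:\ 2^\ell\le t}\min(c2^\ell,t)\le t(\log c+3)<Rt.
\]

We next bound $\theta_w$. Set $x_j=2^{-L}$ for every loser. Set $x_j=z_i=2^{-\ell}$ for the winners and voters at level $\ell$. This satisfies the constraints of every voter, with $\sum_jx_j=c+L$ and $\sum_iz_i=cL$. After normalizing, $\nu\ge cL/(c+L)=(1-o(1))L$. Hence $\theta_w\le(1+o(1))(\log L)/L$, as required.
\end{proof}

\section{Approximate Weak Priceability}
\label{sec:price}
The results of \cref{sec:approx} have a dual form in terms of prices. The case $\theta=1$ of the next definition is weak priceability~\cite{MSW}.

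\begin{definition}
A committee $W$ is \emph{$\theta$-weakly priceable} if there are prices $p_{ij}\ge0$ such that:
\begin{enumerate}
\item $\sum_ip_{ij}\le R$ for every candidate $j$;
\item $p_{id}+\sum_{j\in A_i\cap W}p_{ij}>\theta$ for every voter $i$ and every $d\in A_i\setminus W$.
\end{enumerate}
\end{definition}

\begin{corollary}
In approval elections, every committee in the sub-core is $\theta$-weakly priceable for some $\theta=(1-o(1))\ln\ln N/\ln N$. For every $\eps>0$, there are committees in the core, with $N$ arbitrarily large, that are not $\theta$-weakly priceable for $\theta=(1+\eps)\ln\ln N/\ln N$.
\end{corollary}
\begin{proof}
By \cref{thm:approx,thm:gap}, it suffices to check that $W$ is $\theta$-weakly priceable exactly when $\theta<\theta_w$. This is the duality noted in~\cite{MSW}. The dual of the program in \cref{sec:program} has non-negative variables with $q_i+\sum_{j\in A_i\cap W}q_{ij}\ge1$ for every voter $i$. It minimizes the largest load of a candidate, where a winner $j$ has load $\sum_{i:j\in A_i}q_{ij}$ and a loser $j$ has load $\sum_{i:j\in A_i}q_i$. Voters who approve no loser can be ignored.

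Multiplying an optimal dual solution by $R/\nu$ gives prices for which every sum in Condition 2 is at least $\theta_w$. Conversely, take prices that satisfy Condition 1, and suppose that the smallest of these sums is $\theta'>0$. Then $q_{ij}=p_{ij}/\theta'$ and $q_i=\min_{d\in A_i\setminus W}p_{id}/\theta'$ form a dual solution of value at most $R/\theta'$. Hence $\theta'\le\theta_w$.
\end{proof}

\section{Conclusion}
Unless $\NP\subseteq\QP$, the best ratio for auditing the sub-core in polynomial time is $(1+o(1))\ln N/\ln\ln N$, and checking weak priceability attains it. No measure between the sub-core and the core has an asymptotically better ratio.

Our lower bound has two limitations, both caused by the length of the labels in \cref{lem:game}. It does not establish NP-hardness, and its elections have super-polynomially many candidates per voter. When $m$ and $n$ are polynomially related, we have shown tightness only against the linear program. It would be interesting to prove the same threshold in that regime, assuming only $\mathsf P\ne\NP$.

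\appendix
\section{Hashing Lemmas from \cref{sec:hard}}
\label{app:hash}

\subsection{Proof of \cref{lem:decode}}
\label{app:decode}
We use the expanders of Guruswami, Umans and Vadhan, with their parameter $\alpha$ set to $1$.

\begin{lemma}[Lossless Expanders~\cite{GUV}]
For all $K_0\le2^\ell$ and $\eps_0>0$, there is an explicit bipartite graph with left side $\bits^\ell$, left degree $D=O((\ell\log K_0/\eps_0)^2)$, and at most $D^2K_0^2$ right vertices, in which every set $S$ of at most $K_0$ left vertices has at least $(1-\eps_0)D|S|$ neighbors.
\end{lemma}

Take $\ell=2b$, $K_0=3K$ and $\eps_0=\eta/(6h)$. Then $D=h^{O(1)}$, and there are at most $9D^22^{4L}\le2^b$ right vertices. Let $f_r(x)$ be the $r$-th neighbor of $x$, written with $b$ bits. Every set $S$ of size at most $3K$ satisfies $\E_r|f_r(S)|\ge(1-\eps_0)|S|$.

List the values of the random string as $x_1,x_2,\dots$, with probabilities $p_1\ge p_2\ge\cdots$. Let $\Dec_r$ return the first preimage under $f_r$ in this list, or an arbitrary string if there is none. Let $e_j$ be the probability over $r$ that $x_j$ is decoded incorrectly. Exactly $|f_r(\{x_1,\dots,x_j\})|$ of the first $j$ values are decoded correctly, so $e_1+\dots+e_j\le\eps_0j$. Set $p_j=0$ beyond the end of the list. Summation by parts bounds the error probability by
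\[
\sum_jp_je_j=\sum_j(p_j-p_{j+1})(e_1+\dots+e_j)\le\eps_0\sum_j(p_j-p_{j+1})\,j=\eps_0.
\]
This proves the lemma. \qed

\subsection{Proof of \cref{lem:bucket}}
\label{app:bucket}
A random string has \emph{min-entropy} at least $k_0$ if no value has probability above $2^{-k_0}$.

\begin{lemma}[Strong Extractors~\cite{RRV}]
For all $k_0\le\lambda$ and $\eps_0>0$, there is an explicit function $\mathrm{Ext}(a,y)$ with the following property. It takes a string $a\in\bits^\lambda$ and a seed $y$ of $(\log(\lambda/\eps_0))^{O(1)}$ bits, and outputs $k_0-2\log(1/\eps_0)-O(1)$ bits. If $a$ has min-entropy at least $k_0$, and $y$ is uniform and independent of $a$, then $(y,\mathrm{Ext}(a,y))$ is within total variation distance $\eps_0$ of uniform.
\end{lemma}

\paragraph{Construction.} Take $k_0=2h$ and $\eps_0=L^{-2}$, and keep the first $h$ output bits. Following~\cite{WZ}, let $g_y(a)$ be the concatenation of $L/h$ such blocks, all computed from $a$ with independent seeds. The combined seed $y$ has $(L/h)(\log h)^{O(1)}=o(L)$ bits.

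We claim that if $1\le j\le L$ and $a$ has min-entropy at least $j+3h$, then $y$ together with the first $j$ bits of $g_y(a)$ is within distance $1/L$ of uniform. Consider one of the first $\lceil j/h\rceil$ blocks, and fix the seeds of the earlier blocks. Their outputs have fewer than $j$ bits in total. So except with probability $2^{-h}$, they take a value whose probability is at least $2^{-j-h}$. Conditioned on such a value, $a$ still has min-entropy at least $2h$, and the current block and its seed are within $L^{-2}$ of uniform. Replacing the blocks by uniform strings one at a time, starting from the last, bounds the total distance by $(L/h)(L^{-2}+2^{-h})\le1/L$.

\paragraph{Analysis.} Let $s=\sum_aw(a)$. If $s\le\tau$, every term in the lemma is zero. Otherwise let $j=\lceil\log(s/\tau)\rceil\ge1$, so that $\tau/2<s2^{-j}\le\tau$. We split the left side of the lemma according to the length $\ell$ of $\beta$.

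Each length $\ell<j$ contributes at most $\min(2^\ell,s)$, and satisfies $2^\ell\le s/\tau$. By \cref{eq:scales}, these lengths contribute at most $s(\log(1/\tau)+3)$ in total.

Now let $j\le\ell\le L$. The buckets of length $\ell$ refine those of length $j$, and $x\mapsto(x-\tau)^+$ is superadditive on $[0,\infty)$. So the contribution of length $\ell$ is at most
\[
\E_y\sum_{|\beta|=j}\big(w(y,\beta)-\tau\big)^+\le s\cdot\E_y\sum_{|\beta|=j}\left(\frac{w(y,\beta)}s-2^{-j}\right)^+.
\]
The last expectation is the distance from uniform in the claim above, for a string $a$ drawn from the distribution $w/s$. Each value of this string has probability at most $\delta/s\le2^{1-j}\delta/\tau\le2^{-j-3h}$, so the distance is at most $1/L$. Hence the lengths $\ell\ge j$ contribute at most $s$ in total, and the lemma follows. \qed

\end{document}
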